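# Convex Quadratic Splines without Small Semidefinite Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex quadratic function plus a sum of squared plus-functions is the value of a small convex quadratic program. Chen, Madsen and Zhang observed that such a spline can be convex when its quadratic part is not, and that the associated linear complementarity problem may then fail to be monotone. We show that, in general, no reformulation of moderate size repairs this. For every large $n$ there is a convex spline of this form, in $n$ variables, with $O(n)$ nonzero coefficients and bounded condition number, whose semidefinite representations all have order at least $\exp(cn^{2/5})$. The bound allows any number of auxiliary variables, and it persists under a sufficiently small constant error on the unit ball. It also holds for linear and semidefinite complementarity formulations of the gradient that are monotone jointly in all their variables. The construction is probabilistic, and no complexity assumption is used.

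**Keywords.** Quadratic Spline, Convexity, Semidefinite Representation, LCP, Monotonicity.

## 1 Introduction

By a *quadratic spline* we mean a continuously differentiable function on $\Re^n$ made of finitely many quadratic pieces. The splines arising from systems of linear inequalities, from Huber's estimator and from merit functions for the linear complementarity problem (LCP) have, up to a constant, the form

$$F(x)=\tfrac12x^TQx+q^Tx+\tfrac12\|(Ax+b)_+\|^2, \tag{1}$$

where $A$ has $m$ rows. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix.

Li and Swetits [15] treat the case $Q\succeq0$. There $F(x)$ is the value of a convex quadratic program with $m$ constraints. For any $Q$, the equation $u=\nabla F(x)$ is equivalent to

$$u=Qx+q+A^Tz,\qquad w=z-Ax-b,\qquad z,w\ge0,\quad z^Tw=0. \tag{2}$$

Chen, Madsen and Zhang [5] studied (1) with arbitrary $Q$. They showed that $F$ can be convex with $Q$ indefinite, and that near a nondegenerate point it can then be rewritten with $Q\succeq0$. They also showed that convexity of $F$ does not make (2), with $u=0$, a monotone LCP.

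The last result concerns one particular system. It leaves open whether convex splines of the form (1) really go beyond convex quadratic programming, or only need better auxiliary variables. We study this question for two broad kinds of reformulation.

**Definition 1** *A* semidefinite representation *of order $r$ of a convex function is a description of its epigraph as a projection of the solution set of an $r\times r$ linear matrix inequality.*

*A* monotone formulation *of order $r$ is an affine space of tuples $(x,u,Z,W)$, with $x,u\in\Re^n$ and $Z,W$ symmetric $r\times r$ matrices, in which every displacement satisfies*

$$\langle\Delta x,\Delta u\rangle+\langle\Delta Z,\Delta W\rangle\ge0. \tag{3}$$

*Its* solutions *are the tuples with $Z,W\succeq0$ and $\langle Z,W\rangle=0$.*

The first notion covers linear, convex quadratic and second-order cone programs. The second, with diagonal $Z$ and $W$, covers (2) when $Q\succeq0$. Condition (3) is stronger than the monotonicity in [5], because $u$ is allowed to vary. Some uniformity in $u$ must be required, since a single minimizer can simply be written down.

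Our main result, Theorem 2, gives convex splines (1) with $m=O(n)$ for which both kinds of reformulation need order $\exp(cn^{2/5})$, even if a small constant error is accepted. These splines are sparse and have bounded condition number. The gradient method therefore minimizes them to relative accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ operations.

The closest earlier work is on extended formulations.

- Lee, Raghavendra and Steurer [14] proved superpolynomial semidefinite lower bounds for the cut polytope and related polytopes. Exponential bounds based on bounded independence appear in [7].
- Answering a question of Hertrich and Loho [12], Black, Hertrich, Kober and Loho [3] showed that a convex difference of the values of two small linear programs may need an exponentially large *linear* program.
- Fawzi [8] bounded from below the size of polyhedral approximations of the semidefinite cone.

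We know of no earlier superpolynomial semidefinite lower bound for a convex function of the form (1).

The paper proceeds as follows. Section 2 shows that a small representation of a function is ruled out by a formal joint distribution of two points, each uniform on the cube, under which its gradient fails to be monotone. Section 3 builds a genuine distribution on a bounded number of variables. Section 4 glues copies of it into the formal one. Section 5 constructs the spline and proves the main result, and Section 6 contains closing remarks.

## 2 A Criterion for Semidefinite Lower Bounds

Give $\mathcal C=\{-1,1\}^n$ the uniform distribution. For a scalar or matrix function $R$ on $\mathcal C$, put $\|R\|_p=(E\|R(x)\|^p)^{1/p}$. The operator $T_z$ multiplies the part of degree $j$ of the multilinear expansion of $R$ by $z^j$. For $0\le z\le1$ we have $T_zR(x)=E\,R(y)$, where $y$ arises from $x$ by changing each sign independently with probability $(1-z)/2$.

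As in [14], we shall replace positive semidefinite functions by sums of squares of low degree. Here the error has to be very small in $\|\cdot\|_2$. We begin with an approximation lemma. It combines a case of Weissler's inequality [17] with a conformal mapping argument of the kind used in [6].

**Lemma 1** *Let $R$ be a symmetric matrix function on $\mathcal C$, let $0<\delta\le1$, and put $\gamma=\tanh(\delta/2)^{3/2}$. For every integer $D\ge0$ there is a symmetric matrix polynomial $G$ of degree at most $D$ with*

$$\|T_{e^{-\delta}}R-G\|_4\le\gamma^{-1}e^{-\gamma D}\|R\|_4 .$$

**Proof:** For complex vectors $u,v$ and $a=\langle v,u\rangle$,

$$\tfrac12\big(\|u+zv\|^4+\|u-zv\|^4\big)=(\|u\|^2+|z|^2\|v\|^2)^2+2|z|^2|a|^2+2\,\mathrm{Re}(z^2a^2).$$

For $|z|\le1$, the value at $1$ minus the value at $z$ is at least $2|a|^2\big(2(1-|z|^2)-|1-z^2|\big)$. Let $\kappa(w)=(1-w)/(1+w)$. If $z=\kappa(w)$ with $|\arg w|\le\pi/3$, then $|1-z^2|\le2(1-|z|^2)$. Applying the resulting inequality to one coordinate at a time gives $\|T_zR\|_4\le\|R\|_4$ for all such $z$.

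The map $z(w)=\kappa(\kappa(w)^{2/3})$ sends the open unit disc into this set. It has real Taylor coefficients, and $z(0)=0$. Hence $T_{z(w)}R=\sum_jw^jG_j$, where $G_j$ is real, symmetric and of degree at most $j$. Cauchy's estimate gives $\|G_j\|_4\le\|R\|_4$. The point $w_0=\kappa(\gamma)\le1-\gamma$ satisfies $z(w_0)=e^{-\delta}$. Take $G=\sum_{j\le D}w_0^jG_j$. □

**Lemma 2** *For each $0<s\le1$ there is $c_s>0$ with the following property. Let $P$ map $\mathcal C$ to the positive semidefinite $r\times r$ matrices. For every integer $D\ge0$ there is a sum $S$ of squares of symmetric matrix polynomials of degree at most $D$ such that*

$$\|T_{e^{-s}}P-S\|_2\le25\sqrt r\,\exp(-c_sD^{2/5})\,\|P\|_2 .$$

**Proof:** We use a form of the Powers–Størmer inequality [16]: for $R,R'\succeq0$,

$$\|(R-R')^2\|\le\|R^2-R'^2\|. \tag{4}$$

Indeed, if $v$ is a unit eigenvector of $R-R'$ with eigenvalue $\lambda$, then $|v^T(R^2-R'^2)v|=|\lambda|\,v^T(R+R')v\ge\lambda^2$. Squaring and summing over an eigenbasis gives (4).

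Fix an integer $k\ge1$ and write $T=T_{e^{-s/k}}$. Starting from $P_0=P$, define

$$R_j=P_j^{1/2},\qquad P_{j+1}=TP_j-(TR_j)^2 .$$

Let $y$ be the noisy copy of $x$ that defines $T$. Then $P_{j+1}(x)=E_y\big(R_j(y)-TR_j(x)\big)^2$. Consequently

$$0\preceq P_{j+1}(x)\preceq E_y\big(R_j(y)-R_j(x)\big)^2,\qquad P_{j+1}\preceq TP_j .$$

By Jensen's inequality and (4),

$$\|P_{j+1}\|_2^2\le E\|P_j(y)-P_j(x)\|^2\le2\|P_j\|_2^2-2\|TP_j\|_2^2\le2\|P_j\|_2^2-2\|P_{j+1}\|_2^2 .$$

The middle step holds because the eigenvalues of $T$ lie in $[0,1]$. Thus $\|P_j\|_2\le(2/3)^{j/2}\|P\|_2$. Moreover,

$$T_{e^{-s}}P=P_k+\sum_{j<k}T^{k-1-j}\big[(TR_j)^2\big].$$

Suppose $D\ge C_sk^{5/2}$, where $C_s$ is sufficiently large. Lemma 1 gives $G_j$ of degree at most $D$ with $\|TR_j-G_j\|_4\le e^{-k}\|R_j\|_4$. Hence

$$\|(TR_j)^2-G_j^2\|_2\le3e^{-k}\|R_j\|_4^2\le3e^{-k}\sqrt r\,\|P_j\|_2 .$$

Put $S=\sum_{j<k}T^{k-1-j}[G_j^2]$. Since $T$ is an average over sign changes, $S$ is a sum of squares of the required degree. The total error is at most $18\sqrt r\,e^{-k/5}\|P\|_2$. Choose $k=\lfloor(D/C_s)^{2/5}\rfloor$, and take $S=0$ if this is zero. □

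**Definition 2** *A* pseudo-coupling *of degree $D$ is a linear functional $\tilde E$ on the polynomials of degree at most $4D$ in $(x,y)\in\mathcal C\times\mathcal C$ such that*

1. *$\tilde Eg^2\ge0$ whenever $\deg g\le2D$;*
2. *$\tilde Eg(x)=\tilde Eg(y)=Eg$ for every $g$ on $\mathcal C$ of degree at most $4D$.*

Given $\tilde E$ and $0<s\le1$, let $\bar g$ be the part of degree at most $2D$ of $T_{e^{-s}}g$. Define a linear functional $\Lambda$ on all functions of $(x,y)$ by $\Lambda\big(g(x)h(y)\big)=\tilde E\,\bar g(x)\bar h(y)$. The Cauchy–Schwarz inequality for $\tilde E$ gives

$$|\Lambda\big(g(x)h(y)\big)|\le\|g\|_2\|h\|_2 . \tag{5}$$

We say that $M(x,y)$ has a *factorization of order $r$* if $M(x,y)=\langle P(x),P'(y)\rangle$ with $r\times r$ matrices $P(x),P'(y)\succeq0$.

**Theorem 1** *If $M$ has a factorization of order $r$, then*

$$\Lambda(M)\ge-675\,r^2\exp(-c_sD^{2/5})\max M .$$

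**Proof:** We first rescale the factors, in the spirit of [4]. Restrict all matrices to the sum of the ranges of the $P(x)$. After a congruence, with the inverse congruence applied to $P'$, the identity maximizes the determinant on the convex hull of the $P(x)$. First-order optimality gives $\mathrm{tr}\,P(x)\le r$. Since the identity lies in this hull, $\mathrm{tr}\,P'(y)\le\max M$. Therefore $\|P\|_2\|P'\|_2\le r\max M$.

Let $S=\sum G_i^2$ and $S'=\sum G_j'^2$ be given by Lemma 2, and put $\theta=25\sqrt r\exp(-c_sD^{2/5})$. As $\deg S\le2D$, we have $\|\bar P-S\|_2\le\theta\|P\|_2$, and likewise for $P'$. Furthermore,

$$\tilde E\langle S(x),S'(y)\rangle=\sum_{i,j}\tilde E\|G_i(x)G'_j(y)\|^2\ge0 .$$

By the Cauchy–Schwarz inequality, $\Lambda(M)\ge-(2\theta+\theta^2)\|P\|_2\|P'\|_2$. □

## 3 A Local Coupling

A *site* $i$ carries a pair of signs $(\xi_i,\xi_i')$. Let $\pi$ be the distribution under which both signs are uniform and they differ with probability $p$. Consider $K=100N$ sites, divided into $N$ blocks of $100$. Let $\chi_e(\xi)$ be the product of the $\xi_i$ in block $e$, and put

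$$\phi(\xi)=N^{-1/2}\sum_{e=1}^N\chi_e(\xi).$$

Under $\pi^K$ with $p$ small, $\phi(\xi)$ and $\phi(\xi')$ are close. The next lemma moves them far apart with a probability that does not shrink with $p$. The change cannot be detected from all of one vector together with nine entries of the other.

**Lemma 3** *For every $0<\varepsilon\le1$ there exist $\alpha>0$, $0<p\le\alpha/8$, $N\ge2$, and a distribution $\mu$ of $\xi,\xi'\in\{-1,1\}^K$ and $\zeta,\zeta'\in\{-1,1\}$ such that:*

1. *For every set $I$ of at most nine sites, $(\xi,\xi'_I)$ is distributed as under $\pi^K$, and $\zeta$ is a uniform sign independent of it. The same holds for $(\xi',\xi_I)$ and $\zeta'$.*
2. *$E_\mu\big[(\zeta-\zeta')^2-\varepsilon(\zeta-\zeta')(\phi(\xi)-\phi(\xi'))\big]\le-2\alpha$.*

**Proof:** Let $\alpha$ be the probability that a standard normal variable exceeds $2/\varepsilon$. Choose a rational $0<p\le\alpha^2/400$, and put $\rho=1-2p$.

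*One block.* Let $v$ be the state of a block, with distribution $\pi^{100}$. Let $X(v)$ be the vector of indicators of all events that prescribe the $100$ values $\xi_i$ and at most nine values $\xi_i'$. Define $X'(v)$ with the roles exchanged. The product $\chi'=\prod\xi_i'$ equals $\ell^TX'$ for some vector $\ell$. If $\Gamma$ is the covariance matrix of $X'$, then $E[\chi'X']=\Gamma\ell$ and $\ell^T\Gamma\ell=1$.

Put $\omega_i=(\xi_i'-\rho\xi_i)/(1-\rho^2)$, so that

$$E[\omega_i\mid\xi_i]=0,\qquad E[\xi_i'-\omega_i\mid\xi_i']=0 .$$

Split the block into ten groups $B_1,\dots,B_{10}$ of ten sites, and let

$$g=\prod_{k=1}^{10}\Big(\prod_{i\in B_k}\xi_i'-\prod_{i\in B_k}(\xi_i'-\omega_i)\Big).$$

When $g$ is expanded in $\xi'$ and $\omega$, every term has a factor $\omega_i$ at ten or more sites. Hence $E[gX]=0$. Likewise, $g-\chi'$ is a sum of products having a factor $\xi_i'-\omega_i$ at ten or more sites. Hence $E[gX']=\Gamma\ell$.

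Choose a positive integer $L$ such that all the numbers $\gamma(v)=L\,\pi^{100}(v)g(v)$ are integers. Then

$$\sum_v\gamma(v)=0,\qquad\sum_v\gamma(v)X(v)=0,\qquad h:=\sum_v\gamma(v)X'(v)=L\,\Gamma\ell. \tag{6}$$

*Many blocks.* Draw $N$ independent block states $v_1,\dots,v_N$ and an independent uniform sign $\zeta$. Put $Y=\sum_eX'(v_e)$ and $j=\lceil4\sqrt N/(\varepsilon L)\rceil$.

We use the local limit theorem for lattice vectors [2, Section 22]. Consider the lattice generated by the differences of the values of $X'$. The theorem says that the distribution of $Y$ is within $o(1)$, in total variation, of the normal density with the same mean and covariance, sampled on the appropriate coset of this lattice and normalized. By (6), $h$ belongs to the lattice. The length of $jh$ in the metric determined by the covariance $N\Gamma$ is $jL/\sqrt N$, which tends to $4/\varepsilon$. Therefore

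$$\sum_z\min\{\Pr(Y=z),\Pr(Y=z-jh)\}\to2\alpha\qquad(N\to\infty). \tag{7}$$

Call the sample *good* if every state occurs at least $j\max|\gamma|$ times. This has probability tending to $1$. Let $w(z)=\Pr(Y=z\text{ and the sample is good})$.

If the sample is good, make the following move with probability $\min\{1,w(Y-\zeta jh)/w(Y)\}$: change the multiplicity of each state $v$ by $-\zeta j\gamma(v)$, and set $\zeta'=-\zeta$. In all other cases keep the multiplicities and set $\zeta'=\zeta$. Finally, assign the $N$ states to the blocks in uniformly random order. This defines $\mu$. By (7), we may fix $N$ so large that the move has probability at least $\alpha$.

*Property 1.* By (6), the move leaves $\sum_eX(v_e)$ unchanged. It is also a Metropolis step: it carries as much probability from $(z,\zeta)$ to $(z-\zeta jh,-\zeta)$ as it carries back. So under $\mu$ each of the pairs $(\sum_eX(v_e),\zeta)$ and $(\sum_eX'(v_e),\zeta')$ is distributed as for independent blocks and an independent uniform sign.

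An event prescribing $\xi$ and $\xi'_I$ has indicator $\prod_e\iota_e(v_e)$, for suitable indicators $\iota_e$. Given the multiplicities and the two signs, its probability is the average of $\prod_e\iota_e(v_{\tau(e)})$ over all permutations $\tau$. By inclusion–exclusion over set partitions, this average is a fixed polynomial in the sums $\sum_k\prod_{e\in B}\iota_e(v_k)$, where $\emptyset\ne B\subseteq\{1,\dots,N\}$. Since $|I|\le9$, each product $\prod_{e\in B}\iota_e$ is zero or a component of $X$. The conditional probability thus depends only on $\sum_eX(v_e)$. This proves the first assertion, and the same argument with $X'$ proves the second.

*Property 2.* Let $\Delta$ be the value of $\phi(\xi)-\phi(\xi')$ in the original sample. Then $E\Delta^2=2-2\rho^{100}\le400p\le\alpha^2$. The move preserves $\phi(\xi)$ and subtracts $\zeta jL/\sqrt N$ from $\phi(\xi')$. The expression in property 2 is therefore at most $-4+2|\Delta|$ when the move is made, and it is zero otherwise. Its mean is at most $-4\alpha+2\alpha$. □

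## 4 Construction of a Pseudo-Coupling

We now place copies of $\phi$ on ordered $K$-tuples $f=(f_1,\dots,f_K)$ of sites from $\{1,\dots,\nu\}$. Given signs $\sigma_{fe}$, put

$$\phi_f(\xi)=N^{-1/2}\sum_{e=1}^N\sigma_{fe}\,\chi_e(\xi_{f_1},\dots,\xi_{f_K}),\qquad\xi\in\Re^\nu .$$

It is essential that the constant $C_0$ below does not depend on $N$.

**Lemma 4** *There is an absolute constant $C_0\ge1$ with the following property. Let $N\ge2$, $K=100N$ and $d=N^{10}$. For some $\beta>0$ and all large $\nu$, there are a family $\mathcal F$ of $K$-tuples of distinct sites, with $d\nu/2\le|\mathcal F|\le d\nu$, and signs $\sigma_{fe}$ such that:*

1. *Every site occurs at most $d$ times in each of the $K$ positions.*
2. *Any $j\le\beta\nu$ tuples cover at least $(K-2)j$ sites.*
3. *For all $\xi\in[-3,3]^\nu$ and $\delta\in\Re^\nu$,*

$$\frac1d\sum_f\big(\nabla\phi_f(\xi)^T\delta\big)^2\le C_0\|\delta\|^2,\qquad\frac1d\sum_f\big|\delta^T\phi_f''(\xi)\delta\big|\le C_0\|\delta\|^2 .$$

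**Proof:** In each of $d$ rounds, draw $K$ independent uniform permutations $\tau_1,\dots,\tau_K$ of the sites, and form the $\nu$ tuples $(\tau_1(i),\dots,\tau_K(i))$. Property 1 is immediate.

Expose the entries of $j\le\nu/2$ given tuples one at a time. Each repeats an earlier site with conditional probability at most $2Kj/\nu$. So property 2 fails for a given $j$ with probability at most

$$\binom{d\nu}{j}2^{Kj}(2Kj/\nu)^{2j}\le(C_Nj/\nu)^j .$$

For small $\beta$, the sum over $1\le j\le\beta\nu$ tends to $0$.

Friedman's theorem [9] implies the following. For $d$ independent uniform permutation matrices $\Pi_i$, the operator norm of $\sum(\Pi_i+\Pi_i^T)$ on the vectors with zero sum is at most $4\sqrt d$, with probability tending to $1$. Hence we may assume that, for all positions $k\ne l$ and all vectors $u,v\ge0$,

$$\frac1d\sum_fu_{f_k}v_{f_l}\le\frac2\nu\Big(\sum_iu_i\Big)\Big(\sum_iv_i\Big)+\frac4{N^5}\|u\|\|v\|. \tag{8}$$

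The expected number of tuples with a repeated site is at most $dK^2$. Delete these tuples. With probability tending to $1$, at least $d\nu/2$ remain.

Now choose the signs independently and uniformly. We may assume that, for any two blocks $e\ne e'$ and any vectors $z^k\in[-1,1]^\nu$ attached to their $200$ positions $k$,

$$\Big|\frac1d\sum_f\sigma_{fe}\sigma_{fe'}\prod_kz^k_{f_k}\Big|\le\frac{20\nu}{N^5}. \tag{9}$$

Indeed, by multilinearity it suffices to consider $2^{200\nu}$ choices of sign vectors. By Hoeffding's inequality, each fails with probability at most $2e^{-200\nu}$.

It remains to deduce property 3. In this argument all implied constants are absolute. Normalize $\|\delta\|^2=\nu$, and obtain $\hat\delta$ from $\delta$ by setting to zero the entries of absolute value greater than $N$. Since $\sum_i|\delta_i-\hat\delta_i|\le\nu/N$, inequality (8) gives

$$\frac1d\sum_f|\delta_{f_k}\delta_{f_l}-\hat\delta_{f_k}\hat\delta_{f_l}|=O(\nu/N)\qquad(k\ne l). \tag{10}$$

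Expand the first sum in property 3 as $1/N$ times a sum over pairs of blocks $(e,e')$. Each of the $N$ terms with $e=e'$ is $O(\nu)$, by property 1. In a term with $e\ne e'$, replacing $\delta$ by $\hat\delta$ costs $O(\nu/N)$ by (10), and what remains is $O(N^2\nu/N^5)$ by (9). The total is $O(\nu)$.

The Hessian of $\phi_f$ has zero diagonal. So by (10), replacing $\delta$ by $\hat\delta$ in the second sum costs $O(\nu/\sqrt N)$. Expand $\frac1d\sum_f(\hat\delta^T\phi_f''\hat\delta)^2$ over pairs of blocks as before. Each term with $e=e'$ is $O(\nu)$, by (8) with $u_i=v_i=\hat\delta_i^2$. Each other term is $O(N^4\nu/N^5)$, by (9). The total is again $O(\nu)$. As $|\mathcal F|\le d\nu$, the Cauchy–Schwarz inequality completes the proof. □

Take $N$, $p$ and $\mu$ from Lemma 3, and give each $f\in\mathcal F$ its own signs $\zeta_f,\zeta_f'$. Let $\mu_f$ be the copy of $\mu$ on these signs and the sites of $f$, with both signs at the first site of block $e$ multiplied by $\sigma_{fe}$. Since $\pi$ is invariant under this operation, Lemma 3 holds for $\mu_f$ and $\phi_f$. We write $x=(\xi,\zeta)$ and $y=(\xi',\zeta')$ for the resulting points of the cube of dimension $\nu+|\mathcal F|$.

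The functional in the next proof, and its local orthogonalization, follow Barak, Chan and Kothari [1] and Kothari, Mori, O'Donnell and Witmer [13]. We give the argument in full, because we also need the marginals of $x$ and $y$.

**Lemma 5** *For large $\nu$ there is a pseudo-coupling of $x$ and $y$ of degree $D\ge\beta'\nu$, with $\beta'>0$ independent of $\nu$, that agrees with $\pi$ on each site and with $\mu_f$ on the variables of each tuple $f$.*

**Proof:** Let $E$ denote expectation under $\pi^\nu$. Let $\rho_f$ be the density, with respect to $\pi^K$, of the marginal of $\mu_f$ on the sites of $f$. By Lemma 3, integrating $\rho_f$ over all but at most nine of these sites gives $1$.

Put $J=\lfloor\beta\nu\rfloor$, and call $\mathcal E\subseteq\mathcal F$ *small* if $|\mathcal E|\le J$. Let $V(\mathcal E)$ be the set of sites it covers. For a set $W$ of sites, put

$$\mathrm{ex}(W,\mathcal E)=K|\mathcal E|-|V(\mathcal E)\setminus W| .$$

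By Lemma 4, $\mathrm{ex}(W,\mathcal E)\le2|\mathcal E|+|W|$ for small $\mathcal E$.

Say that $\mathcal E$ is *anchored* at $U$ if every $f\in\mathcal E$ has at least ten sites in $U\cup V(\mathcal E\setminus\{f\})$. If $\mathcal E$ is anchored at $W\cup U$, then

$$10|\mathcal E|\le|U\setminus W|+2\,\mathrm{ex}(W,\mathcal E). \tag{11}$$

To see this, note that a site covered $k\ge1$ times contributes $k$ to $\mathrm{ex}(W,\mathcal E)$ if it lies in $W$, and $k-1$ otherwise. A site outside $W$ that is covered once counts towards anchoring only if it lies in $U$.

Taking $W=\emptyset$ shows that a small family anchored at $U$ has at most $|U|/6$ members. A union of families anchored at $U$ is anchored at $U$. So for $|U|\le J$ there is a largest small family anchored at $U$, which we denote by $\mathrm{cl}(U)$.

*The functional.* Define

$$\mathcal L(g)=\sum_{\mathcal E\text{ small}}E\Big[g\prod_{f\in\mathcal E}(\rho_f-1)\Big].$$

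If $g$ depends only on the sites in $U$, the terms not anchored at $U$ vanish. Hence, for $|U|\le J$,

$$\mathcal L(g)=E\Big[g\prod_{f\in\mathcal E}\rho_f\Big]\quad\text{for every small }\mathcal E\supseteq\mathrm{cl}(U). \tag{12}$$

*Positivity.* Put $D_1=\lfloor J/(K+2)\rfloor$, and list the sets of at most $D_1$ sites in order of nondecreasing size. We show by induction along the list that $\mathcal L(g^2)\ge0$ on the span of the functions of the sets listed so far.

Let $S$ be the next set. Choose a small $\mathcal E_0$ maximizing $\mathrm{ex}(S,\mathcal E)-3|\mathcal E|$. The maximum is nonnegative, so $|\mathcal E_0|\le|S|$. Put $W=S\cup V(\mathcal E_0)$.

For $|U|\le D_1$, let $\mathcal E_1=\mathrm{cl}(W\cup U)\setminus\mathcal E_0$. The family $\mathcal E_0\cup\mathcal E_1$ is small, so the choice of $\mathcal E_0$ gives

$$\mathrm{ex}(W,\mathcal E_1)=\mathrm{ex}(S,\mathcal E_0\cup\mathcal E_1)-\mathrm{ex}(S,\mathcal E_0)\le3|\mathcal E_1| .$$

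Since $\mathcal E_1$ is anchored at $W\cup U$, inequality (11) yields

$$|\mathcal E_1|\le\tfrac14|U\setminus W|,\qquad|V(\mathcal E_1)\cap W|\le\mathrm{ex}(W,\mathcal E_1)\le\tfrac34|U\setminus W| . \tag{13}$$

The case $U=\emptyset$ shows that $\mathrm{cl}(W)\subseteq\mathcal E_0$. On functions of $W$, therefore, $\mathcal L$ is integration against the nonnegative density $\prod_{f\in\mathcal E_0}\rho_f$. Given a function $g$ of $S$, subtract its orthogonal projection, for this measure, on the span of the functions of earlier sets contained in $W$. Call the result $g^*$.

We claim that $\mathcal L(g^*h)=0$ for every function $h$ of an earlier set $U$. This is clear if $U\subseteq W$. Otherwise, integrate $h\prod_{f\in\mathcal E_1}\rho_f$ over the sites outside $W$. By (13), the result $h'$ depends on fewer than $|U|$ sites, all in $W$. By (12), $\mathcal L(g^*h)=\mathcal L(g^*h')=0$.

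Every element of the enlarged span has the form $g^*+h$ with $h$ in the earlier span. Since $\mathcal L((g^*+h)^2)=\mathcal L(g^{*2})+\mathcal L(h^2)\ge0$, the induction is complete.

*The remaining signs.* Write $(\zeta_f,\zeta_f')$ as a function of the sites of $f$ and an independent random seed, so that its conditional distribution is the one prescribed by $\mu_f$. Let $\tilde Eg$ be the average of $\mathcal L(g)$ over the seeds, and put $D=\lfloor D_1/(4K)\rfloor$. For fixed seeds, a monomial of degree at most $4D$ depends on at most $D_1$ sites. This gives condition 1 of Definition 2.

*Marginals.* Consider a monomial $\prod_{i\in S}\xi_i\prod_{f\in\mathcal G}\zeta_f$ of degree at most $4D$. Apply (12) with $\mathcal E=\mathcal G\cup\mathrm{cl}(S\cup V(\mathcal G))$. The value of $\tilde E$ on this monomial is

$$E\Big[\prod_{i\in S}\xi_i\prod_{f\in\mathcal G}\hat\rho_f\prod_{f\in\mathcal E\setminus\mathcal G}\rho_f\Big],\qquad\hat\rho_f=\rho_f\,E_{\mu_f}[\zeta_f\mid\xi,\xi'].$$

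No nonempty small family is anchored at $\emptyset$. So if $\mathcal E\neq\emptyset$, some $f\in\mathcal E$ shares at most nine sites with the other members. Keep $\xi$ fixed and integrate over $\xi_i'$ at the remaining sites of $f$. By Lemma 3, this turns $\rho_f$ into $1$ and $\hat\rho_f$ into $0$. Repeating the step, we find that the value is $0$ unless $S$ and $\mathcal G$ are empty, in which case it is $1$. The argument for $y$ is the same. This gives condition 2.

Finally, $\mathrm{cl}(\{i\})=\emptyset$, so $\tilde E$ agrees with $\pi$ on each site. In $\mathcal E=\{f\}\cup\mathrm{cl}(V(\{f\}))$, every member other than $f$ shares at least ten sites with the rest. Counting as in (11) gives $10(|\mathcal E|-1)\le4|\mathcal E|$, so $\mathcal E=\{f\}$. By (12), $\tilde E$ agrees with $\mu_f$. □

## 5 Convexity versus Representability

Lemma 4 will make our spline convex, while Lemmas 3 and 5 will make its gradient fail to be monotone under $\tilde E$. This leads to the main result.

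**Theorem 2** *There are absolute constants $c,C>0$ such that for every sufficiently large $n$ there is a spline $F$ of the form (1) on $\Re^n$ with the following properties.*

1. *We have $m\le Cn$, the matrices $Q$ and $A$ have at most $Cn$ nonzero entries, and $I\preceq F''\preceq CI$ on every quadratic piece. In particular, $F$ is strongly convex.*
2. *If $H$ is convex and $|H-F|\le c$ on the unit ball, then every semidefinite representation of $H$ has order at least $\exp(cn^{2/5})$.*
3. *Suppose that a monotone formulation has, for each $x$ in the unit ball, a solution $(x,u,Z,W)$ with $\|u-\nabla F(x)\|\le c$. Then its order is at least $\exp(cn^{2/5})$.*

**Proof:** Put $\varepsilon=1/(16C_0)$ and take $\alpha,p,N$ from Lemma 3. Apply Lemmas 4 and 5 with $\nu=\lfloor n/(d+1)\rfloor$. From now on, implied constants may depend on these fixed parameters, but not on $\nu$.

*Step 1: a polynomial.* For $x=(\xi,\zeta)$, put $\|x\|_*^2=\|\xi\|^2+\|\zeta\|^2/d$ and

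$$G(x)=\tfrac12\|x\|_*^2+\frac1d\sum_f\psi_f(x),\qquad\psi_f(x)=-\varepsilon\,\zeta_f\,\phi_f(\xi).$$

For a vector function $u$ on the cube, let $M_u(x,y)=\langle u(x)-u(y),x-y\rangle$. Then

$$M_{\nabla G}=\|\xi-\xi'\|^2+\frac1d\sum_f\Big[(\zeta_f-\zeta_f')^2-\varepsilon(\zeta_f-\zeta_f')\big(\phi_f(\xi)-\phi_f(\xi')\big)-\varepsilon\big\langle\zeta_f\nabla\phi_f(\xi)-\zeta_f'\nabla\phi_f(\xi'),\xi-\xi'\big\rangle\Big].$$

The last inner product has mean zero under $\mu_f$, by property 1 of Lemma 3. Property 2 and Lemma 5 therefore give

$$\tilde EM_{\nabla G}\le4p\nu-2\alpha|\mathcal F|/d\le-\alpha\nu/2 .$$

The function $M_{\nabla G}$ is a sum of $O(\nu)$ products $g(x)h(y)$ with bounded factors of bounded degree. Hence $\Lambda(M_{\nabla G})-\tilde EM_{\nabla G}=O(s\nu)$. Suppose that

$$\|u(x)-\nabla G(x)\|\le\eta\sqrt\nu\quad\text{at every vertex }x\text{ of the cube}. \tag{14}$$

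By (5), $\Lambda(M_u)-\Lambda(M_{\nabla G})=O(\eta\nu)$. Fix positive constants $s$ and $\eta$ so small that (14) implies $\Lambda(M_u)\le-\alpha\nu/4$. Since $\max M_u=O(\nu)$, Theorem 1 shows that, for large $\nu$ and some constant $c_1>0$,

$$\text{under (14), every factorization of }M_u\text{ has order at least }\exp(c_1\nu^{2/5}). \tag{15}$$

*Step 2: the spline.* Each $\psi_f$ is one of finitely many polynomials in a vector $z$ of $K+1$ variables. By polarization, it is a linear combination of powers of linear forms. On a bounded interval, approximate the second derivative of each power by a step function, and integrate twice.

For any $\eta'>0$, this produces a spline $\tilde\psi_f(z)$ whose gradient and Hessian are within $\eta'$ of those of $\psi_f$ on $[-3,3]^{K+1}$. It is a quadratic plus a linear combination of squared plus-functions of affine forms. The identity $-t_+^2=-t^2+(-t)_+^2$ makes all coefficients of this combination positive.

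To control the spline outside the box, let

$$\Omega(z)=\sum_{i\ne j}\ \sum_{\pm,\pm}(\pm2z_i\pm z_j-3)_+^2 .$$

This function is convex and vanishes, with its gradient, on $[-1,1]^{K+1}$. Suppose $|z_i|=\max_j|z_j|>3$. Then both numbers $2|z_i|\pm z_j-3$ are positive for every $j\ne i$, so $\Omega''(z)\succeq4I$. Thus, for a large constant $\lambda$, the Hessian of $\tilde\psi_f+\lambda\Omega$ is positive semidefinite outside $[-3,3]^{K+1}$. Define

$$F_0(x)=\tfrac12\|x\|_*^2+\frac1d\sum_f(\tilde\psi_f+\lambda\Omega)(\xi_{f_1},\dots,\xi_{f_K},\zeta_f).$$

Consider the Hessian of $F_0$ at a point off the breakpoints, in a direction $h=(\delta,\theta)$. Tuples with a variable outside $[-3,3]$ contribute a nonnegative amount. For the others, we apply Lemma 4 at the projection of $\xi$ on $[-3,3]^\nu$. Their total contribution is at least

$$-\frac\varepsilon d\sum_f\Big(\theta_f^2+(\nabla\phi_f^T\delta)^2+3|\delta^T\phi_f''\delta|\Big)-\eta'K\|h\|_*^2\ \ge\ -(4\varepsilon C_0+\eta'K)\|h\|_*^2 .$$

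If $\eta'\le1/(4K)$, it follows that $h^TF_0''h\ge\frac12\|h\|_*^2$. Fix $\eta'$ so small that, in addition, $\|\nabla F_0-\nabla G\|\le\frac12\eta\sqrt\nu$ at all vertices. Every variable occurs in a bounded number of tuples, so $h^TF_0''h=O(\|h\|_*^2)$.

Let $R\le\sqrt{2\nu}$ be the common value of $\|x\|_*$ at the vertices. Define $F$ to be $F_0/(2R^2)$, written in the variables $(\xi,\zeta/\sqrt d)/(2R)$, with its constant term dropped. If there are fewer than $n$ variables, add new ones $x_i$ with terms $\frac12x_i^2$, and set them to zero at the vertices. Property 1 holds.

The vertices now lie on the sphere of radius $\frac12$, and the change of variables multiplies $M_u$ by a positive constant. So the conclusion of (15) holds in the new variables whenever $\|u-\nabla F\|\le c_2$ at the vertices, for a suitable constant $c_2>0$.

*Step 3: semidefinite representations.* At each vertex $x$, choose a subgradient $u(x)$ of $H$. For a unit vector $v$ and $0<t\le\frac12$,

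$$t\,u(x)^Tv\le H(x+tv)-H(x)\le t\,\nabla F(x)^Tv+Ct^2/2+2c .$$

Taking $t=\sqrt c$ gives $\|u(x)-\nabla F(x)\|\le c_2$ if $c$ is small.

Let a matrix inequality $\mathcal A\succeq0$ of order $r$ represent $H$. We use the standard duality argument [11]. Restrict to the affine hull of its solution set, and to the range of $\mathcal A$ at a relative interior point. Slater's condition then holds. The affine function $\tau-H(x)-u(x)^T(y-x)$ of $(y,\tau)$ is nonnegative on the epigraph. By semidefinite duality, it equals $\langle P(x),\mathcal A\rangle+a(x)$ on the solution set, for some $P(x)\succeq0$ and $a(x)\ge0$.

Evaluate this identity at a solution lying over $(y,H(y))$. It shows that $H(y)-H(x)-u(x)^T(y-x)$ has a factorization of order $r+1$. Adding the same expression with $x$ and $y$ exchanged gives a factorization of $M_u$ of order $2r+2$. Property 2 follows from (15).

*Step 4: monotone formulations.* Take $c\le c_2$, and choose a solution $(x,u(x),Z(x),W(x))$ as in property 3 at each vertex. The left side of (3) is a positive semidefinite quadratic form on a space of dimension at most $2n+r^2+r$. It is therefore a sum of at most that many squares of linear forms. Let $w_k(x)$ be the values of these forms at the chosen solutions. By complementarity,

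$$M_u(x,y)=\sum_k\big(w_k(x)-w_k(y)\big)^2+\langle Z(x),W(y)\rangle+\langle W(x),Z(y)\rangle .$$

Each square has a factorization of order $2$, since it is the squared inner product of $(w_k(x),1)$ and $(1,-w_k(y))$. Hence $M_u$ has a factorization of order at most $4n+6r^2$. Property 3 follows from (15), after decreasing $c$. □

## 6 Concluding Remarks

We have shown that the gap between convexity and monotonicity found in [5] is not an accident of the system (2). If $Q\succeq0$, the spline (1) is the value of a quadratic program with $m$ constraints. If only $F$ is convex, even an approximate semidefinite model may need order $\exp(cn^{2/5})$ with $m=O(n)$. The obstacle is size alone. A convex spline (1) has at most $2^m$ pieces, and the usual disjunctive description of the convex hull of their epigraphs is an exact second-order cone representation. Our constants are extremely poor, so the result says nothing about problems of moderate dimension.

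It was also asked in [5] whether convexity of (1) can be checked efficiently. A negative answer follows from the work of Froese, Grillo and Skutella [10]. They prove it coNP-complete to decide, for an integer matrix $A$, whether the active rows of $(Ax)_+$ have rank $n$ in every full-dimensional region. For $A\ne0$, a nonsingular Gram matrix of such rows has least eigenvalue at least $\|A\|^{-2n}$, because its determinant is at least $1$. Their condition is thus equivalent to the convexity of $\|(Ax)_+\|^2-\|A\|^{-2n}\|x\|^2$. So convexity of (1) has no short certificates in general, unless NP = coNP.

The pseudo-coupling of Lemma 5 has degree proportional to $n$, and the exponent $2/5$ enters only through Lemma 2. We leave open whether it can be replaced by $1$, which would match the representation that lists all the pieces.
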